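\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\mc{\mathcal}
\def\ii{\mathrm{i}}
\def\bl{\boldsymbol{\ell}}
\def\tb{\overline{\tau}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Sharp Step-Size Thresholds for Delayed Gradient Tracking over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient tracking solves optimization problems over directed multi-agent networks, and its delay-tolerant version DTAC-ADDOPT converges under fixed link delays if the step-size is small. The known admissible range can be exponentially small in the delay bound $\tb$. This paper determines the true range and the best linear rate, for every network and every pattern of fixed delays, up to factors that depend only on the weight matrix. Both are governed by the arithmetic of the total delays around the cycles. If the network has $r$ independent cycles, the critical step-size is of order $\tb^{-4}$ for equal delays, which is the worst case, $\tb^{-1-3/r}$ for random delays, and $\tb^{-4^r/(4^r-3^r)}$ for the most favorable delays. Convergence is proved without convexity, under the Polyak--{\L}ojasiewicz inequality, and the matching counterexamples are strongly convex. For time-varying delays the critical step-size is exponentially small, but a rescaling of the weights makes the complexity linear in $\tb$. The proofs combine frequency-domain estimates with the geometry of numbers.
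\end{abstract}

\begin{highlights}
\item Matching upper and lower bounds on the step-size and the linear rate, for every pattern of fixed delays
\item Exact worst-case, typical, and best-case delay exponents on every strongly-connected digraph
\end{highlights}

\end{frontmatter}

\section{Introduction}\label{sec_intro}
In distributed optimization and learning, a group of agents minimizes a common cost by exchanging messages over a network. The links may be one-way, and each has its own latency. A designer must then decide how much to reduce the step-size, and would like to know what this costs in speed. Existing theory for gradient tracking gives sufficient conditions in terms of the largest delay. This paper gives conditions that are also necessary, and shows that the largest delay does not determine the answer.

\subsection{Problem and Contributions}
The problem is
\begin{align}\label{eq_prob}
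\min_{\mb z\in\mbb R^m}F(\mb z)=\frac1n\sum_{i=1}^nf_i(\mb z),
\end{align}
where the $L$-smooth cost $f_i$ is known only to agent $i$. Without delays, ADD-OPT \cite{addopt} and Push-DIGing \cite{diging} solve strongly convex problems at a linear rate using column-stochastic weights $C$. Doostmohammadian, Kasagatta Ramesh, and Aghasi \cite{source} combine ADD-OPT with the delayed ratio consensus of \cite{hadj}. Their main result is the linear convergence of this algorithm, DTAC-ADDOPT, for fixed delays and a certain range of step-sizes $\alpha$. Makridis et al.\ \cite{makridis} obtain a range of the same form for the closely related R-ADD-OPT. Both ranges require $\alpha L\le\inf_{k,i}y_{k,i}$, where $y_{k,i}$ are the ratio-consensus weights. If all links have delay $\tb$, then $y_{\tb,i}=C_{ii}^{\tb}$, so these ranges are exponentially small.

Other delay-tolerant methods on digraphs include ASY-SONATA \cite{sonata} and APPG \cite{appg}, the latter under the Polyak--{\L}ojasiewicz (PL) inequality. Their analyses also rest on contraction factors exponentially close to one. The dual method of \cite{pang} converges linearly over unreliable links. Exact worst-case rates of gradient tracking are derived in \cite{exact}, for undirected networks without delays. To our knowledge, no matching bounds are available with delays.

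The contributions of this paper are as follows.
\begin{itemize}
\item We define an explicit number $\Lambda$ from the cycle delays. DTAC-ADDOPT converges for $\alpha\le c_1/(L\Lambda)$ and can fail for every $\alpha\ge c_2/(L\Lambda)$. With the best step-size it needs order $\kappa(\tb+1)\Lambda$ iterations per digit of accuracy, where $\kappa$ is the condition number (Theorem~\ref{thm_main}).
\item We find the largest, the typical, and the smallest order of $\Lambda$ on every digraph (Theorem~\ref{thm_arith} and Table~\ref{tab_main}). In particular, a step-size of order $\tb^{-4}/L$ is always admissible.
\item These results settle, up to constants, two questions raised in \cite[Section~6]{source}: the delay at which the algorithm fails, and the dependence of the consensus rate $\sigma$ on the delays.
\item We treat time-varying delays, which are excluded in \cite{source} and left open for R-ADD-OPT in \cite{makridis}. With rescaled weights, order $\kappa(\tb+1)$ iterations per digit suffice for all such delays (Theorem~\ref{thm_tv}).
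\end{itemize}

\begin{table}[t]
\centering
\caption{Exact orders for fixed delays, with $r$ independent cycles and $\beta=4^r/(4^r-3^r)$}\label{tab_main}
\begin{tabular}{lccc}
\hline\hline
Delays & Critical $\alpha L$ & Iterations per digit & Gap $1-\sigma$\\ \hline
equal (worst case) & $\tb^{-4}$ & $\kappa\tb^{5}$ & $\tb^{-3}$\\
random & $\tb^{-1-3/r}$ & $\kappa\tb^{2+3/r}$ & $\tb^{-1-2/r}$\\
most favorable & $\tb^{-\beta}$ & $\kappa\tb^{1+\beta}$ & \\
\hline\hline
\end{tabular}
\end{table}

Several ideas come from earlier work. Small-gain and frequency-domain analyses of optimization algorithms appear in \cite{diging,lessard,exact}. The reduction of link delays to cycle delays by time shifts is from \cite{lucken}. Diophantine approximation governs the mixing of the Markov chains studied in \cite{angel,bocz}. Communication rates inversely proportional to the delays are used for undirected networks in \cite{even}.

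\subsection{Applications}
\textbf{Distributed Least Squares:} Let $f_i(\mb z)=\frac12\|H_i\mb z-\mb b_i\|^2$. If agent $i$ has fewer measurements than unknowns, then $f_i$ is not strongly convex and the hypotheses of \cite{source,makridis} fail. The average still satisfies the PL inequality \cite{karimi}, so our results apply.

\textbf{Delay Padding:} Suppose every link holds its messages for an extra number of steps, drawn once and uniformly from $\{0,\dots,\tb\}$. By Theorem~\ref{thm_arith}, the critical step-size is then of order $\tb^{-1-3/r}/L$ with probability close to one. Thus, for large equal delays and $r\ge2$, adding latency speeds up the algorithm.

\subsection{Paper Organization}
Section~\ref{sec_pre} describes the model. Section~\ref{sec_main} recalls the algorithm and states the theorems, followed by the supporting lemmas. Section~\ref{sec_conv} proves the theorems. Section~\ref{sec_ex} gives examples, and Section~\ref{sec_con} concludes.

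\subsection{Notations}
We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Kb$ with $K$ depending only on $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The positive constants $c,c_0,c_1,\dots,K$ also depend only on $C$. The exception is $O(\rho^k)$ for the time index $k\to\infty$, whose constant may depend on all the data. The letter $B$ denotes finite constants that may depend on all the data but not on the time horizon. Norms are Euclidean (Frobenius for stacked states, spectral for operators), $\mb 1$ is the all-ones vector, $\mb e_i$ is a unit vector, and $\ii^2=-1$. For a sequence $\mb a_k$ and a given $\rho>0$, put
\[
\Delta\mb a_k=\mb a_{k+1}-\mb a_k,\qquad
\widehat{\mb a}(\lambda)=\sum_{k\ge0}\mb a_k\lambda^{-k},\qquad
\|\mb a\|_N^2=\sum_{k=0}^N\rho^{-2k}\|\mb a_k\|^2 .
\]

\section{Preliminaries}\label{sec_pre}
\subsection{Algebraic Graph Theory}
The network has $n\ge2$ agents and link set $\mc E=\{(j,i):j\ne i,\ C_{ij}>0\}$.
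\begin{ass}\label{ass_C}
The matrix $C$ is irreducible and column stochastic, with positive diagonal.
\end{ass}
Let $\mb p>0$ satisfy $C\mb p=\mb p$ and $\mb 1^\top\mb p=1$. The number of independent cycles is $r=|\mc E|-n+1\ge1$.

Link $(j,i)$ has a fixed integer delay $\tau_{ij}\ge0$, with $\tau_{ii}=0$ and $\tb=\max\tau_{ij}$. Let $\tau(\Gamma)$ be the total delay of a simple directed cycle $\Gamma$, and put
\[
A=1+\max_\Gamma\tau(\Gamma),\qquad T=1+\sum_{i,j}C_{ij}p_j\tau_{ij}.
\]
Every link lies on a cycle, so $A\asymp T\asymp\tb+1$. For a frequency $\omega$, define
\begin{align}
d(\omega)&=\max_\Gamma\dist(\omega\tau(\Gamma),2\pi\mbb Z),&
\delta(\omega)&=\omega^2+d(\omega)^2,\nonumber\\
\Lambda&=A\max_{1/A\le\omega\le1}\frac{\omega}{\delta(\omega)^2},&
\delta_*&=\min_{1/A\le\omega\le1}\delta(\omega).\label{eq_Lambda}
\end{align}
The quantity $\delta(\omega)$ measures the damping of an oscillation. It is small when the oscillation is slow and returns almost in phase around every cycle. For $|\omega|\le1/A$ we have $d(\omega)=(A-1)|\omega|$, and hence
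\begin{align}\label{eq_low}
\delta(\omega)\ge A^2\omega^2/2\qquad(|\omega|\le1/A).
\end{align}
Directly from the definitions,
\begin{align}\label{eq_basic}
A\lesssim\Lambda\le A^4,\qquad A^{-2}\le\delta_*\lesssim1,\qquad \Lambda\ge\delta_*^{-2}\gtrsim\delta_*^{-1}.
\end{align}

Fix a spanning tree of the underlying undirected multigraph. Each of the $r$ remaining links closes a fundamental cycle, which we orient along that link. Let $\bl\in\mbb Z^r$ list the signed sums of the delays around these cycles.

\begin{lem}\label{lem_shift}
There are integers $a_i$ such that, for all links and all $\omega$,
\[
\dist\big(\omega(\tau_{ij}+a_j-a_i),2\pi\mbb Z\big)\le2n\,d(\omega).
\]
If $\tb\ge1$, then $\|\bl\|\asymp A$ and $d(\omega)\asymp\dist(\omega\bl,2\pi\mbb Z^r)$.
\end{lem}
\begin{proof}
Let $a_i$ and $a_i'$ be the delays of simple directed paths from $1$ to $i$ and from $i$ to $1$. Then $a_j+\tau_{ij}+a_i'$ and $a_i+a_i'$ are delays of closed walks with fewer than $2n$ links. Each walk splits into at most $n$ simple cycles, and subtraction gives the first claim. Each $\ell_s$ is a signed sum of at most $n$ delays, and is unchanged if $\tau_{ij}$ is replaced by $\tau_{ij}+a_j-a_i$. Conversely, $\tau(\Gamma)$ is the sum of the $\ell_s$ over the non-tree links of $\Gamma$. The other claims follow.
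\end{proof}

\subsection{Augmented Formulation}
Following \cite{hadj}, regard the messages in transit as held by virtual nodes, one for each destination and remaining travel time. Delayed consensus is then multiplication by a column-stochastic matrix $\overline C$. Eliminating the virtual nodes shows that the nonzero eigenvalues of $\overline C$ are the zeros of $\det P$, where
\[
P(\lambda)=\lambda I-\big[C_{ij}\lambda^{-\tau_{ij}}\big]_{i,j=1}^n .
\]
Let $\sigma$ be the largest modulus of an eigenvalue of $\overline C$ other than $1$. We work with $P$ because its size does not grow with the delays.

\section{The Algorithm and the Main Results}\label{sec_main}
In DTAC-ADDOPT \cite[Algorithm~1]{source}, agent $i$ computes
\begin{align}
\mb x_{k+1,i}&=\sum_jC_{ij}\mb x_{k-\tau_{ij},j}-\alpha\mb g_{k,i},\label{eq_x}\\
y_{k+1,i}&=\sum_jC_{ij}y_{k-\tau_{ij},j},\qquad \mb z_{k+1,i}=\mb x_{k+1,i}/y_{k+1,i},\label{eq_y}\\
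\mb g_{k+1,i}&=\sum_jC_{ij}\mb g_{k-\tau_{ij},j}+\nabla f_i(\mb z_{k+1,i})-\nabla f_i(\mb z_{k,i}).\label{eq_g}
\end{align}
Initially $y_{0,i}=1$, $\mb z_{0,i}=\mb x_{0,i}$ is arbitrary, and $\mb g_{0,i}=\nabla f_i(\mb z_{0,i})$. All variables vanish at negative times. Note that $y_{k,i}\ge C_{ii}^k>0$. (The matrix forms in \cite{source,makridis} also apply the gradient step at the virtual nodes. Our results concern the agent-level recursion above.)

\begin{ass}\label{ass_f}
Each $\nabla f_i$ is $L$-Lipschitz, $F^*=\inf F$ is finite, and $\|\nabla F\|^2\ge2\mu(F-F^*)$, where $0<\mu\le L$.
\end{ass}
Put $\kappa=L/\mu$. An \emph{instance} consists of the costs and the initial point. It is \emph{regular} if, in addition, every $f_i$ is $\mu$-strongly convex, as assumed in \cite{source}. The \emph{error} is $\max_i\|\mb z_{k,i}-\mb z^*\|$, where $\mb z^*$ is a minimizer of $F$.

\begin{thm}\label{thm_main}
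Under Assumptions~\ref{ass_C} and \ref{ass_f}, there are $c_1,c_2,c_3>0$, depending only on $C$, such that the following hold for every pattern of fixed delays.
\begin{enumerate}
\item[(a)] If $0<\alpha\le c_1/(L\Lambda)$, then on every instance the agents converge to a common minimizer, with error $O\big((1-\frac{\alpha\mu}{4T})^k\big)$.
\item[(b)] If $\kappa\ge2$ and $\alpha\ge c_2/(L\Lambda)$, then on some regular instance with $m\le2$ the error does not tend to zero.
\item[(c)] If $\kappa\ge2$ and $\kappa\Lambda>c_3$, then for every $\alpha>0$ there is a regular instance with $m\le2$ whose error is not $o\big((1-\frac{c_3}{\kappa A\Lambda})^k\big)$.
\item[(d)] $1-\sigma\asymp\delta_*/A\lesssim A^{-1-2/r}$.
\end{enumerate}
\end{thm}
By (a) and (c), the best worst-case linear rate is $1-\Theta(1/(\kappa A\Lambda))$ under the conditions of (c). The next theorem evaluates $\Lambda$.

\begin{thm}\label{thm_arith}
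Let Assumption~\ref{ass_C} hold, let $\beta=4^r/(4^r-3^r)$, and let $\tau\ge1$ be an integer.
\begin{enumerate}
\item[(a)] Every delay pattern satisfies $A^\beta\lesssim\Lambda\le A^4$.
\item[(b)] If all links have delay $\tau$, then $\Lambda\asymp\tau^4$ and $\delta_*\asymp\tau^{-2}$.
\item[(c)] Some pattern with $\tb=\tau$ has $\Lambda\asymp\tau^\beta$.
\item[(d)] Let each link delay be a prescribed integer in $[0,\tau]$ plus an independent uniform variable on $\{0,\dots,\tau\}$. For every $\epsilon>0$ there is $K_\epsilon$, depending only on $\epsilon$ and $C$, such that with probability at least $1-\epsilon$ both $\Lambda/\tau^{1+3/r}$ and $\delta_*\tau^{2/r}$ lie in $[1/K_\epsilon,K_\epsilon]$.
\end{enumerate}
\end{thm}

\begin{rem}
The estimate $\sigma\le\sigma_1^{1/(1+\tb)}$, with $\sigma_1<1$ the delay-free factor, is stated in \cite{source} for a norm that dominates our $\sigma$. It would give $1-\sigma\gtrsim1/A$, so by Theorem~\ref{thm_main}(d) it cannot hold for large delays. Our proofs use no lemma of \cite{source}.
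\end{rem}

For time-varying delays, the message sent on $(j,i)$ at time $k$ has an arbitrary delay $\tau_{ij}(k)\le\tb$. It enters the sums in \eqref{eq_x}--\eqref{eq_g} exactly once, in the update that produces time $k+\tau_{ij}(k)+1$.

\begin{thm}\label{thm_tv}
Let Assumptions~\ref{ass_C} and \ref{ass_f} hold, and put $H=\tb+1$. Run the algorithm with the weights $W=(1-\theta)I+\theta C$, where $1/H\le\theta\le1$. Let $C_{\min}$ be the least positive entry of $C$, and $\gamma=C_{\min}^{3n\theta H}$.
\begin{enumerate}
\item[(a)] There is $c_4>0$, depending only on $C$, such that for $0<\alpha\le c_4\gamma^5/(LH)$ and all time-varying delays the agents converge to a common minimizer, with error $O((1-\gamma\alpha\mu/4)^k)$. In particular, $\theta=1/H$ allows $\alpha\asymp1/(LH)$ and the rate $1-c/(\kappa H)$.
\item[(b)] Let $\theta=1$ and $\kappa\ge2$. There is a periodic delay sequence such that, for every $\alpha\ge11n(\min_iC_{ii})^{\tb/2}/L$, the iterates are unbounded on some regular quadratic instance.
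\end{enumerate}
\end{thm}

The proofs are given in Section~\ref{sec_conv}. The first three lemmas below serve the convergence statements.

\begin{lem}\label{lem_res}
For $0<|\omega|\le\pi$, the matrix $P(e^{\ii\omega})$ is invertible and $\|P(e^{\ii\omega})^{-1}\|\lesssim1/\delta(\omega)$.
\end{lem}
\begin{proof}
Put $b_i=1-C_{ii}>0$ and write $e^{\ii\omega}-C_{ii}=m_ie^{\ii\psi_i}$ with $m_i>0$. Since $m_i^2=b_i^2+C_{ii}|e^{\ii\omega}-1|^2$, we have $m_i-b_i\gtrsim\omega^2$. Also $|e^{\ii\psi_i}-1|\lesssim|\omega|$. The flows $C_{ij}p_j$ on the links entering node $i$ sum to $b_ip_i$, and so do the flows on the links leaving it. Hence, for $\boldsymbol\xi\in\mbb C^n$ and $\mb a=P(e^{\ii\omega})\diag(\mb p)\boldsymbol\xi$,
\begin{align*}
Q&:=\operatorname{Re}\sum_i\overline{\xi_i}e^{-\ii\psi_i}a_i\\
&=\sum_ip_i(m_i-b_i)|\xi_i|^2+\frac12\sum_{(j,i)\in\mc E}C_{ij}p_j\big|\xi_i-e^{-\ii(\psi_i+\omega\tau_{ij})}\xi_j\big|^2 .
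\end{align*}
Thus $|\omega|\|\boldsymbol\xi\|\lesssim\sqrt Q$, and then $|\xi_i-e^{-\ii\omega\tau_{ij}}\xi_j|\lesssim\sqrt Q$ on every link. Going around a cycle $\Gamma$ through $i$ gives $|1-e^{-\ii\omega\tau(\Gamma)}||\xi_i|\lesssim\sqrt Q$. By connectivity, $\|\boldsymbol\xi\|\lesssim|\xi_i|+\sqrt Q$, so $d(\omega)\|\boldsymbol\xi\|\lesssim\sqrt Q$. Altogether $\delta(\omega)\|\boldsymbol\xi\|^2\lesssim Q\le\|\boldsymbol\xi\|\|\mb a\|$.
\end{proof}

Define the rational matrix functions
\[
S(\lambda)=(\lambda-1)P(\lambda)^{-1},\quad
R(\lambda)=\frac{S(\lambda)^2-S(1)^2}{\lambda-1},\quad
R_1(\lambda)=\frac{R(\lambda)-R(1)}{\lambda-1}.
\]

\begin{lem}\label{lem_tf}
There is $c_0>0$ such that the following hold with $\rho_0=e^{-c_0\delta_*/A}$.
\begin{enumerate}
\item[(i)] On $\{|\lambda|\ge\rho_0\}\cup\{|\lambda-1|\le c_0/A\}$, the matrix $P$ is singular only at $1$, and $S,R,R_1$ are analytic. Moreover, $S(1)=\mb p\mb 1^\top/T$ and $S(\infty)=I$.
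\item[(ii)] $\|R(\lambda)\|\lesssim1/A$ for $|\lambda-1|\le c_0/A$.
\item[(iii)] $\|R(\lambda)\|\lesssim\Lambda/A$ and $\|R_1(\lambda)\|\lesssim\Lambda$ for $\rho_0\le|\lambda|\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
Consider first the disc $|\lambda-1|\le2c/A$ with $c$ small. There
\[
P(\lambda)=I-C+(\lambda-1)P'(1)+O(A^2|\lambda-1|^2),
\]
with $\|P'(1)\|\lesssim A$ and $\mb 1^\top P'(1)\mb p=T$. Let $Z=P+\mb p\mb 1^\top$. The matrix $Z(1)$ is invertible, $Z(1)\mb p=\mb p$, and $\mb 1^\top Z(1)=\mb 1^\top$. Therefore $\|Z^{-1}\|\lesssim1$ on the disc, and
\[
1-\mb 1^\top Z^{-1}\mb p=T(\lambda-1)\big(1+O(A|\lambda-1|)\big).
\]
The Sherman--Morrison formula
\[
P^{-1}=Z^{-1}+\frac{Z^{-1}\mb p\mb 1^\top Z^{-1}}{1-\mb 1^\top Z^{-1}\mb p}
\]
shows that $S$ is analytic on the disc, with $S(1)=\mb p\mb 1^\top/T$ and $\|S\|\lesssim1/A$. Fix $c$. The maximum principle gives $\|R\|\lesssim1/A$ and $\|R_1\|\lesssim1$ on the disc.

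Take $c_0\le c$ so small that $1-\rho_0\le c/A$. Let $\lambda=|\lambda|e^{\ii\omega}$ lie outside the disc, with $\rho_0\le|\lambda|\le1$ and $|\omega|\le\pi$. Then $|\omega|\ge c/A$ and $|\lambda-1|\le2|\omega|$. If $|\omega|\notin[1/A,1]$, then $\delta(\omega)\gtrsim1$, by \eqref{eq_low} or because $|\omega|>1$. In all cases, therefore, $\delta(\omega)\gtrsim\delta_*$ and $|\omega|/\delta(\omega)^2\lesssim\Lambda/A$. Further,
\[
\|P(\lambda)-P(e^{\ii\omega})\|\lesssim A(1-|\lambda|)\le c_0\delta_* .
\]
For small $c_0$, Lemma~\ref{lem_res} and a Neumann series give $\|P(\lambda)^{-1}\|\lesssim1/\delta(\omega)$. Hence $\|R\|\lesssim|\omega|/\delta(\omega)^2+1/A\lesssim\Lambda/A$ and $\|R_1\|\lesssim\Lambda$.

Finally, for $|\lambda|>1$ the absolute column sums of $[C_{ij}\lambda^{-\tau_{ij}}]$ are at most $1$. So $P$ is invertible there, and $S(\infty)=I$.
\end{proof}

Put $Y_k=\diag(\mb y_k)$ and $Y=\diag(n\mb p/T)$. Since $\widehat{\mb y}=\lambda S\mb 1/(\lambda-1)$, Lemma~\ref{lem_tf} yields
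\begin{align}\label{eq_Y}
Y_k=Y+O(\rho_0^k),\qquad\|Y^{-1}\|\lesssim A .
\end{align}

\begin{lem}\label{lem_desc}
Let $\mb w_{k+1}=\mb w_k-\eta_k\mb G_k+\mb s_k$, where $\mb G_k=\nabla F(\mb w_k)$ and $0<\eta\le\eta_k\le1/L$. Take $\rho^2=1-\eta\mu/2$. If $\|\mb s\|_N\le\frac\eta4\|\mb G\|_N+B$ for all $N$, then $\sup_N\|\mb G\|_N<\infty$ and $\mb w_k=\mb z^*+O(\rho^k)$ for a minimizer $\mb z^*$.
\end{lem}
\begin{proof}
Let $\Phi_k=F(\mb w_k)-F^*$. Smoothness and the PL inequality give
\[
\Phi_{k+1}\le\Phi_k-\frac{\eta_k}2\|\mb G_k\|^2+\frac{\|\mb s_k\|^2}{2\eta_k}
\le\rho^2\Phi_k-\frac\eta4\|\mb G_k\|^2+\frac{\|\mb s_k\|^2}{2\eta}.
\]
Multiplying by $\rho^{-2k}$ and summing, we get
$\frac\eta4\|\mb G\|_N^2\le\Phi_0+\frac\eta{16}\|\mb G\|_N^2+B^2/\eta$.
Hence $\|\mb G\|_N$ and $\|\mb s\|_N$ are bounded, and $\Delta\mb w_k=O(\rho^k)$. The limit of $\mb w_k$ has zero gradient, so it is a minimizer by the PL inequality.
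\end{proof}

The next three lemmas serve the negative statements. The first deals with large step-sizes and holds also for time-varying delays.

\begin{lem}\label{lem_poly}
Let $m=1$, $f_i(z)=hz^2/2$, and $x_{0,i}=1$ for all $i$. Then $z_{k,i}$ is a polynomial in $h$ of degree $k$, with leading coefficient $\prod_{l=1}^k(-\alpha/y_{l,i})$. If $\liminf_k(\prod_{l=1}^ky_{l,i})^{1/k}\le\alpha L/11$ for some $i$, then the iterates are unbounded for some $h\in[L/2,L]$.
\end{lem}
\begin{proof}
The first claim follows from \eqref{eq_x}--\eqref{eq_g} by induction, together with the claim that $g_{k,i}$ has degree $k+1$ and the same leading coefficient as $z_{k,i}$.

Suppose the closed sets $J_M=\{h\in[L/2,L]:\sup_k|z_{k,i}|\le M\}$ exhaust $[L/2,L]$. For $h_0\in\mbb C$, the mean of $\log|h-h_0|$ over a real set of measure $v>0$ is at least $\log(v/2e)$, the minimum being attained by an interval centered at a real $h_0$. Factoring $z_{k,i}$ and averaging $\log|z_{k,i}|$ over $J_M$ gives
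\[
\log M\ge\sum_{l=1}^k\log(\alpha/y_{l,i})+k\log(|J_M|/2e).
\]
Let $k\to\infty$ and then $M\to\infty$. We obtain $\liminf_k(\prod_ly_{l,i})^{1/k}\ge\alpha L/(4e)>\alpha L/11$, a contradiction.
\end{proof}

For these quadratic costs, and with $Y_k$ replaced by its limit, the characteristic matrix of the algorithm is
\[
M_h(\lambda)=P(\lambda)^2+\alpha h(\lambda-1)Y^{-1}.
\]
A weakly damped zero of $\det P$ is a double zero of $\det P^2$. The gradient term splits it, and pushes one of the two zeros out of the unit disc.

\begin{lem}\label{lem_reson}
There are $c,K>0$ such that the following hold whenever $\omega\in[1/A,1]$ and $\delta=\delta(\omega)\le c$.
\begin{enumerate}
\item[(i)] $\det P$ has a zero $\lambda\ne1$ with $1-|\lambda|\lesssim\delta/A$.
\item[(ii)] If $t=\sqrt{\alpha hT\omega}$ satisfies $K\delta\le t\le c$, then $\det M_h$ has a zero with $|\lambda|>1$.
\end{enumerate}
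\end{lem}
\begin{proof}
By Lemma~\ref{lem_shift}, $\omega(\tau_{ij}+a_j-a_i)\equiv\epsilon_{ij}\pmod{2\pi}$ with $|\epsilon_{ij}|\lesssim\sqrt\delta$ and $\epsilon_{ii}=0$. Put $U=\diag(e^{-\ii\omega a_i})$ and $\lambda=\exp(\ii\omega+w/T)$, with $w\in\mbb C$ small. Then $U^{-1}P(\lambda)U=I-C+E$, where
\[
E=(\lambda-1)I+\big[C_{ij}(1-e^{-\ii\epsilon_{ij}-\tau_{ij}w/T})\big],\qquad\|E\|\lesssim\sqrt\delta+|w| .
\]
The eigenvalue $0$ of $I-C$ is algebraically simple, with eigenvectors $\mb 1^\top$ and $\mb p$. So $I-C+E$ has an eigenvalue $\chi(w)$, analytic in $w$, with
\begin{align}\label{eq_chi}
\chi(w)=\mb 1^\top E\mb p+O(\|E\|^2)=w+\ii b+O(\delta+|w|^2).
\end{align}
Here $b=\omega+\sum C_{ij}p_j\epsilon_{ij}$ is real, $|b|\lesssim\sqrt\delta$, and the coefficient of $w$ is $1$ by the definition of $T$.

(i) Apply Rouch\'e's theorem on $|w+\ii b|=K'\delta$, with $K'$ large and then $c$ small. It gives a zero of $\chi$ with $|\operatorname{Re}w|\le K'\delta$ and $|w|\lesssim\sqrt\delta$. As $T\omega\gtrsim1$, we have $|w|/T<\omega\le1$ for small $c$. Hence $\lambda\ne1$.

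(ii) Let $V=\diag(n\mb p)^{-1}$, so that $\mb 1^\top V\mb p=1$. Then
\[
U^{-1}M_hU=(I-C+E)^2+\alpha hT(\lambda-1)V .
\]
Since $T\omega\gtrsim1$, we have $\alpha hT(\lambda-1)=\ii t^2(1+O(\sqrt\delta+|w|))$. The eigenvalue $0$ of $(I-C)^2$ is also simple. It extends to an analytic function of the matrix, whose derivative in the direction $V$ is $1$ at $(I-C)^2$, and whose value at $(I-C+E)^2$ is $\chi(w)^2$. Hence $M_h$ has an eigenvalue, analytic in $w$, equal to
\[
\chi(w)^2+\ii t^2\big(1+O(\sqrt\delta+|w|+t^2)\big).
\]
Substitute $w=-\ii b+t\xi$ with $|\xi|\le2$. By \eqref{eq_chi}, this eigenvalue divided by $t^2$ is
\[
\xi^2+\ii+O(\delta/t+t+\sqrt\delta).
\]
On the circle $|\xi-e^{-\ii\pi/4}|=1/2$ we have $|\xi^2+\ii|\ge3/4$. For large $K$ and small $c$, Rouch\'e's theorem gives a zero inside this circle. There $\operatorname{Re}w=t\operatorname{Re}\xi>0$, so $|\lambda|>1$.
\end{proof}

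The algorithm is time-varying and starts with empty links, so a zero of $\det M_h$ might go unexcited. The following lemma constructs an instance that excites it.

\begin{lem}\label{lem_exc}
Let $0<\overline\rho\le1$ and let $J\subset(\mu,L)$ be a nonempty open interval. Suppose that, for each $h\in J$, $\det M_h$ has a zero $\lambda_0\ne1$ with $|\lambda_0|>\overline\rho$. Then some regular instance with $m\le2$ has an error that is not $o(\overline\rho^{\,k})$.
\end{lem}
\begin{proof}
Write $\zeta_{k,i}$ for the iterates $z_{k,i}$ in Lemma~\ref{lem_poly}. Their degrees in $h$ differ, so we can fix $h\in J$ such that, for each $i$, the numbers $\zeta_{0,i},\zeta_{1,i},\dots$ are distinct and nonzero. If they do not all tend to $0$, we are done. Otherwise each is an isolated point of its sequence.

Choose $\boldsymbol\psi$ and $i$ with $\boldsymbol\psi^\top M_h(\lambda_0)=0$ and $\psi_i\ne0$. For a time $t$, take a smooth compactly supported $\varphi$ that equals $1$ near $\zeta_{t,i}$, and vanishes near $0$ and near every other $\zeta_{k,i}$. On $\mbb R^2$ let every cost be $h(z'^2+z''^2)/2$, and add $\epsilon\varphi(z')\sin z''$ to the cost of agent $i$. For small $\epsilon>0$ the costs are regular, with minimizer $0$. Start all agents at $(1,0)$.

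By induction, the first coordinate follows $\zeta$, and the second is zero up to time $t$. The added term affects the run only once: it adds $\epsilon$ to the second component of the gradient of agent $i$ at time $t$. Let $\epsilon\mb a_l\in\mbb R^n$ be the second coordinate of $\mb x_{t+l}$. Transforming \eqref{eq_x} and \eqref{eq_g} gives
\begin{align}\label{eq_imp}
M_h\widehat{\mb a}=-\alpha(\lambda-1)(\mb e_i+\widehat{\mb s}),\qquad
\mb s_l=h(Y_{t+l}^{-1}-Y^{-1})\mb a_l .
\end{align}
Suppose that the error is $o(\overline\rho^{\,k})$ for every $t$. Choose $\rho\in(\overline\rho,|\lambda_0|)$ such that $M_h$ is invertible on $|\lambda|=\rho$, and let $\|\cdot\|_*=\sup_N\|\cdot\|_N$. Then $\|\mb a\|_*<\infty$. By Parseval's identity, $\|\mb a\|_*\le B(1+\|\mb s\|_*)$ with $B$ independent of $t$. By \eqref{eq_Y}, $\|\mb s\|_*\le o(1)\|\mb a\|_*$ as $t\to\infty$. Thus $\|\mb s\|_*\to0$, and $\widehat{\mb s}(\lambda_0)\to0$ by the Cauchy--Schwarz inequality. But \eqref{eq_imp} gives $\psi_i+\boldsymbol\psi^\top\widehat{\mb s}(\lambda_0)=0$, a contradiction.
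\end{proof}

The last lemma turns the evaluation of $\Lambda$ into a lattice problem. For $\tb\ge1$, define a norm on $\mbb R^r$ by
\[
\nu(\mb q)=\|\mb q\|/\|\bl\|+\dist(\mb q,\mbb R\bl).
\]
Let $\nu_1\le\dots\le\nu_r$ be its successive minima, that is, $\nu_s$ is the least radius whose ball contains $s$ linearly independent integer vectors. Minkowski's second theorem \cite{cassels} says that $\nu_1\cdots\nu_r$ times the volume of the unit ball is at most $2^r$. This ball contains a cylinder of half-length $\|\bl\|/4$ and radius $1/4$. Hence
\begin{align}\label{eq_mink}
\nu_1\cdots\nu_r\lesssim1/A .
\end{align}

\begin{lem}\label{lem_lat}
If $\tb\ge1$, then $\Lambda\asymp\sup_{\mb q\in\mbb Z^r\setminus\{0\}}\|\mb q\|/\nu(\mb q)^4$ and $\delta_*\asymp\nu_1^2$.
\end{lem}
\begin{proof}
Given $\omega\in[1/A,1]$, we find an integer $\mb q\ne0$ with $A\omega\lesssim\|\mb q\|$ and $\nu(\mb q)^2\lesssim\delta(\omega)$. If $0$ is a nearest integer point to $\omega\bl/2\pi$, then $d(\omega)\gtrsim\omega A\ge1$ by Lemma~\ref{lem_shift}. In that case take $\mb q=\bl$, for which $\nu(\bl)=1$. Otherwise take a nearest integer point $\mb q$. Then $\|\mb q\|\asymp A\omega$ and $\nu(\mb q)\lesssim\omega+d(\omega)$. This proves the upper bound on $\Lambda$ and the lower bound on $\delta_*$.

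Conversely, let $\mb q\ne0$ be an integer vector and $c$ a small constant. If $\nu(\mb q)\ge c$, then $\|\mb q\|/\nu(\mb q)^4\le\|\bl\|/c^3\lesssim\Lambda$ and $\delta_*\lesssim\nu(\mb q)^2$ by \eqref{eq_basic}. If $\nu(\mb q)<c$, put $\omega=2\pi|\mb q^\top\bl|/\|\bl\|^2$. Then $\omega\le1$, $A\omega\asymp\|\mb q\|$, and $\delta(\omega)\lesssim\nu(\mb q)^2<c^2$. Also $\omega\ge1/A$, since otherwise \eqref{eq_low} would give $\delta(\omega)\gtrsim\|\mb q\|^2\ge1$. Using this $\omega$ in \eqref{eq_Lambda} gives the same two bounds.
\end{proof}

\section{Convergence and Proofs of the Theorems}\label{sec_conv}
\subsection{Proof of Theorem~\ref{thm_main}}
Steps I--III prove (a), and Steps IV--VI prove (b)--(d). Stack the states of the agents as rows. Let $\mb u_k$ have rows $\nabla f_i(\mb z_{k,i})$, and put
\[
\overline{\mb u}_k=\tfrac1n\mb 1^\top\mb u_k,\quad\mb v_k=Y^{-1}\mb x_k,\quad
\eta=\alpha/T,\quad\epsilon=\alpha L\Lambda,\quad\rho^2=1-\eta\mu/2 .
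\]
In (a), $\epsilon\le c_1$ is as small as we wish. By \eqref{eq_basic}, $\eta\mu\le\eta L\lesssim\epsilon\delta_*/A$. So $\eta\le1/L$ and $\rho_0<\rho\le1-\eta\mu/4$.

\textbf{Step-I: Two identities.}
As formal power series in $1/\lambda$, Eqs.~\eqref{eq_x} and \eqref{eq_g} read $P\widehat{\mb x}=\lambda\mb x_0-\alpha\widehat{\mb g}$ and $P\widehat{\mb g}=(\lambda-1)\widehat{\mb u}$. Since $Y^{-1}S(1)^2=\mb 1\mb 1^\top/(nT)$,
\begin{align}\label{eq_v}
\widehat{\mb v}=\frac{\lambda Y^{-1}S\mb x_0-\eta\mb 1\widehat{\overline{\mb u}}}{\lambda-1}-\alpha Y^{-1}R\,\widehat{\mb u}.
\end{align}
Let $D=I-\mb 1\mb e_1^\top$, so that $D\mb v_k$ is the disagreement with agent $1$. We have $D\mb 1=0$ and $DY^{-1}S(1)=0$. As $R(1)=S'(1)S(1)+S(1)S'(1)$, it follows that $DY^{-1}R(1)=\mb a\mb 1^\top$ for some vector $\mb a$. By Lemma~\ref{lem_tf}(ii), $\|\mb a\|\lesssim1$. Using $(\lambda-1)\widehat{\mb u}=\widehat{\Delta\mb u}+\lambda\mb u_0$ in \eqref{eq_v}, we obtain
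\begin{align*}
\widehat{\Delta\mb v}+\eta\mb 1\widehat{\overline{\mb u}}
&=-\alpha Y^{-1}R\,\widehat{\Delta\mb u}+\lambda Y^{-1}\big[(S-I)\mb x_0-\alpha R\mb u_0\big],\\
D\widehat{\mb v}
&=-\alpha n\mb a\widehat{\overline{\mb u}}-\alpha DY^{-1}R_1\widehat{\Delta\mb u}
+\lambda DY^{-1}\Big[\frac{S-S(1)}{\lambda-1}\mb x_0-\alpha R_1\mb u_0\Big].
\end{align*}
The last term of each line is analytic on $|\lambda|\ge\rho_0$, including $\infty$, so its sequence has $\|\cdot\|_N\le B$. By Parseval's identity and causality, a filter analytic on this region has gain in $\|\cdot\|_N$ at most its largest norm on $|\lambda|=\rho$. Lemma~\ref{lem_tf}(iii) now gives
\begin{align}
\|\Delta\mb v+\eta\mb 1\overline{\mb u}\|_N&\lesssim(\epsilon/L)\|\Delta\mb u\|_N+B,\label{eq_gain1}\\
L\|D\mb v\|_N&\lesssim\alpha L\|\overline{\mb u}\|_N+\epsilon A\|\Delta\mb u\|_N+B.\label{eq_gain2}
\end{align}

\textbf{Step-II: Closing the loop.}
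By \eqref{eq_Y}, $\|\mb z_k-\mb v_k\|\le B\rho_0^k\|\mb v_k\|$. For $k\le N+1$ we have $\|\mb v_k\|\le\|\mb v_0\|+\sqrt k\|\Delta\mb v\|_N$. The series $\sum k(\rho_0/\rho)^{2k}$ converges. Using these bounds beyond a large fixed index, and absorbing the earlier terms into $B$, we get
\[
\|\mb z-\mb v\|_{N+1}\le\tfrac12\|\Delta\mb v\|_N+B .
\]
Hence $\|\Delta\mb u\|_N\le L\|\Delta\mb z\|_N\le2L\|\Delta\mb v\|_N+B$. For small $\epsilon$, Eq.~\eqref{eq_gain1} then gives $\|\Delta\mb v\|_N\lesssim\eta\|\overline{\mb u}\|_N+B$. Substitute this back and use $A\eta L\asymp\alpha L\lesssim\epsilon$:
\begin{align}
\|\Delta\mb v+\eta\mb 1\overline{\mb u}\|_N&\lesssim\epsilon\eta\|\overline{\mb u}\|_N+B,\label{eq_cl1}\\
L\|D\mb v\|_N+L\|\mb z-\mb v\|_N&\lesssim\epsilon\|\overline{\mb u}\|_N+B.\label{eq_cl2}
\end{align}

\textbf{Step-III: Descent.}
Let $\mb w_k=\mb v_{k,1}$ and $\mb G_k=\nabla F(\mb w_k)$. By smoothness and \eqref{eq_cl2}, $\|\overline{\mb u}-\mb G\|_N\lesssim\epsilon\|\overline{\mb u}\|_N+B$. For small $\epsilon$ this implies $\|\overline{\mb u}\|_N\le2\|\mb G\|_N+B$. Together with \eqref{eq_cl1},
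\[
\|\Delta\mb w+\eta\mb G\|_N\lesssim\epsilon\eta\|\mb G\|_N+B .
\]
For small $c_1$, Lemma~\ref{lem_desc} applies. Thus $\mb w_k=\mb z^*+O(\rho^k)$, and the right side of \eqref{eq_cl2} is bounded. So $\mb z_{k,i}-\mb w_k=O(\rho^k)$ for every $i$, which proves (a).

\textbf{Step-IV: Failure above the threshold.}
Let $\alpha\ge c_2/(L\Lambda)$. Some $i$ has $\lim_ky_{k,i}=np_i/T\le1/T$, so Lemma~\ref{lem_poly} proves (b) if $\alpha LT\ge11$. Otherwise $\Lambda>c_2T/11$. Let $\omega$ attain the maximum in \eqref{eq_Lambda} and put $\delta=\delta(\omega)$. Then $\delta^2=A\omega/\Lambda\lesssim1/c_2$. For $h\in(L/2,L)$,
\[
c_2\delta^2\lesssim\frac{c_2T\omega}{2\Lambda}\le\alpha hT\omega\le11\omega\le11\sqrt\delta .
\]
The implied constants do not depend on $c_2$. For large $c_2$, the hypotheses of Lemma~\ref{lem_reson}(ii) therefore hold. Lemma~\ref{lem_exc} with $\overline\rho=1$ proves (b).

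\textbf{Step-V: The slow mode.}
By (b), we may assume $\alpha<c_2/(L\Lambda)$. For $h\in(\mu,2\mu)$ we have $\alpha h<2c_2/(\kappa\Lambda)<2c_2/c_3$. For large $c_3$, the interval $[1-2\eta h,1]$ thus lies in the disc of Lemma~\ref{lem_tf}(ii), and $\|\alpha hY^{-1}R\|\le1/3$ on it. For $\lambda\ne1$ in this interval,
\[
Y^{-1}P^{-2}M_hY=I+\alpha hY^{-1}R+\frac{\eta h}{\lambda-1}\,\frac{\mb 1\mb 1^\top}n .
\]
This matrix is singular exactly when $\lambda-1+\eta h\phi(\lambda)=0$, where
\[
\phi=\tfrac1n\mb 1^\top(I+\alpha hY^{-1}R)^{-1}\mb 1\in[\tfrac12,\tfrac32].
\]
The intermediate value theorem gives a solution $\lambda_0\in(1-2\eta h,1)$. For large $c_3$, $2\eta h<4c_2/(\kappa\Lambda T)\le c_3/(\kappa A\Lambda)$. Lemma~\ref{lem_exc} proves (c).

\textbf{Step-VI: The spectral gap.}
Lemma~\ref{lem_lat} and \eqref{eq_mink} give $\delta_*\lesssim A^{-2/r}$, which is trivial when $\tb=0$. Lemma~\ref{lem_tf}(i) gives $1-\sigma\gtrsim\delta_*/A$. The reverse inequality follows from Lemma~\ref{lem_reson}(i) if $\delta_*\le c$. If $\delta_*>c$, then $A\lesssim1$, and $1-\sigma\le1\lesssim\delta_*/A$. \qed

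\subsection{Proof of Theorem~\ref{thm_arith}}
\textbf{Step-I: All patterns.}
The upper bound is in \eqref{eq_basic}. For the lower bound we may assume $\tb\ge1$. Take linearly independent $\mb q_1,\dots,\mb q_r\in\mbb Z^r$ with $\nu(\mb q_j)=\nu_j$. Put $\Pi_s=\nu_1\cdots\nu_s$ and $\Pi_0=1$. By Lemma~\ref{lem_lat}, $\|\mb q_j\|\lesssim\Lambda\nu_j^4$.

Split each $\mb q_j$ into a part parallel to $\bl$ and an orthogonal part; the latter has length at most $\nu_j$. In an exterior product, terms with two parallel factors vanish. The product $\mb q_1\wedge\dots\wedge\mb q_s$ is nonzero and has integer coordinates, so
\begin{align}\label{eq_wedge}
1\le\|\mb q_1\wedge\dots\wedge\mb q_s\|\lesssim\sum_{j\le s}\|\mb q_j\|\frac{\Pi_s}{\nu_j}\lesssim\Lambda\nu_s^3\Pi_s=\Lambda\frac{\Pi_s^4}{\Pi_{s-1}^3}.
\end{align}
By induction, $\Pi_s\gtrsim\Lambda^{-(1-(3/4)^s)}$. For $s=r$, Eq.~\eqref{eq_mink} gives $\Lambda^{-1/\beta}\lesssim1/A$, which is (a).

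\textbf{Step-II: Equal delays.}
For $\tau\ge7$, the frequency $\omega=2\pi/\tau$ lies in $[1/A,1]$ and has $d(\omega)=0$. So $\Lambda\gtrsim\tau^4$ and $\delta_*\lesssim\tau^{-2}$. The reverse bounds, and the case $\tau<7$, follow from \eqref{eq_basic}.

\textbf{Step-III: A most favorable pattern.}
For $1\le s\le r+1$, put
\[
t_s=1-\beta\big(1-(3/4)^{s-1}\big),\qquad\ell_s=\lceil\tau^{t_s}\rceil .
\]
Then $1=t_1>\dots>t_{r+1}=0$ and $1+3t_s-4t_{s+1}=\beta$. Give the tree links delay $0$ and the other links the delays $\ell_1,\dots,\ell_r$.

If $1/\ell_s\le\omega\le1/\ell_{s+1}$, then $\sqrt{\delta(\omega)}\gtrsim\omega\ell_{s+1}$. For $s<r$ this follows from Lemma~\ref{lem_shift}, and for $s=r$ from $\ell_{r+1}=1$. Hence
\[
A\omega/\delta(\omega)^2\lesssim\tau\ell_s^3/\ell_{s+1}^4\lesssim\tau^\beta .
\]
If $1/A\le\omega\le1/\ell_1$, then $\sqrt{\delta(\omega)}\gtrsim\omega\tau\gtrsim1$, and $A\omega/\delta(\omega)^2\lesssim1$. With (a), this proves (c).

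\textbf{Step-IV: Random delays.}
We always have $\|\bl\|\le K\tau$. Given the tree delays, the coordinates of $\bl$ are independent, and each is uniform on $\tau+1$ consecutive integers. So each value of $\bl$ has probability at most $\tau^{-r}$, and $\Pr(\|\bl\|<s\tau)\lesssim s+1/\tau$ for $s>0$.

Suppose $\bl\ne0$ and $\nu_1\le t$. Then some integer $\mb q\ne0$ satisfies $\|\mb q\|\le K\tau t$ and
\[
\dist(\bl,\mbb R\mb q)=\frac{\|\bl\|}{\|\mb q\|}\dist(\mb q,\mbb R\bl)\le\frac{K\tau t}{\|\mb q\|}.
\]
For a given $\mb q$, this confines $\bl$ to a cylinder of length $2K\tau$ and radius $K\tau t/\|\mb q\|\ge1$. The cylinder contains $O(\tau(\tau t/\|\mb q\|)^{r-1})$ integer points. By the union bound,
\[
\Pr(\bl\ne0,\ \nu_1\le t)\lesssim t^{r-1}\sum_{1\le\|\mb q\|\le K\tau t}\|\mb q\|^{1-r}\lesssim\tau t^r .
\]
Choose $s$ small in terms of $\epsilon$, and $t=s\tau^{-1/r}$. For $\tau\ge1/s$, with probability at least $1-\epsilon$ we have $\|\bl\|\ge s\tau$ and $\nu_1>s\tau^{-1/r}$. By \eqref{eq_mink}, every $\nu_j$ is then within an $s$-dependent factor of $\tau^{-1/r}$. Lemma~\ref{lem_lat} gives $\delta_*\asymp\nu_1^2$. It also gives $\Lambda\lesssim A/\nu_1^3$, because $\|\mb q\|\le\|\bl\|\nu(\mb q)$. Eqs.~\eqref{eq_wedge} and \eqref{eq_mink} give $\Lambda\gtrsim A/\nu_r^3$. This proves (d) for $\tau\ge1/s$, and \eqref{eq_basic} covers smaller $\tau$. \qed

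\subsection{Proof of Theorem~\ref{thm_tv}}
Here $\mb x_k,\mb y_k,\mb g_k$ include the virtual nodes, stacked gradients are padded with zeros, and $\Xi$ is the projection on the rows of the agents. The norm of a stacked state is now the sum of the Euclidean norms of its rows. With column-stochastic augmented matrices $\overline W_k$,
\[
\mb x_{k+1}=\overline W_k\mb x_k-\alpha\Xi\mb g_k,\qquad
\mb y_{k+1}=\overline W_k\mb y_k,\qquad
\mb g_{k+1}=\overline W_k\mb g_k+\Delta\mb u_k .
\]
Put $\eta=\gamma\alpha$ and $\rho^2=1-\eta\mu/2$.

\textbf{Step-I: Mixing.}
Regard the $\overline W_k$ as the transition matrices of a particle. From any state it reaches an agent within $H$ steps. Let it then follow a path of $q<n$ links to agent $i$, waiting between $0$ and $H-1$ steps before each link, and stay at $i$ until $2nH$ steps have passed. There are $H^q$ such trajectories. Since $W_{jj}\ge C_{jj}^\theta$, each has probability at least $(\theta C_{\min})^qC_{\min}^{2n\theta H}$. As $\theta H\ge1$, their total probability is at least $\gamma$.

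Thus, in any product of $2nH$ consecutive matrices, all entries in the rows of the agents are at least $\gamma$. This gives $y_{k,i}\ge\gamma$ for $k\ge2nH$, and for smaller $k$ we use $y_{k,i}\ge W_{ii}^k\ge\gamma$. It also shows that such a product contracts states with zero row sum by the factor $1-\gamma$. We have $1-\rho\le c_4\gamma/H$. So, for small $c_4$, Young's inequality gives
\begin{align}\label{eq_mix}
\|\mb a\|_N\lesssim(H/\gamma)\|\mb s\|_N+B
\end{align}
whenever $\mb a_{k+1}=\overline W_k\mb a_k+\mb s_k$ and $\mb 1^\top\mb a_0=\mb 1^\top\mb s_k=0$.

\textbf{Step-II: Tracking and descent.}
Let $Q_k=I-\mb y_k\mb 1^\top/n$. Then $\|Q_k\|\le2$, $\mb 1^\top Q_k=0$, and $Q_{k+1}\overline W_k=\overline W_kQ_k$. Put
\[
\mb w_k=\tfrac1n\mb 1^\top\mb x_k,\quad\mb G_k=\nabla F(\mb w_k),\quad
\boldsymbol\xi_k=Q_k\mb x_k,\quad\boldsymbol\chi_k=\mb g_k-\mb y_k\mb G_k .
\]
Let $\mb u_k^\circ$ have rows $\nabla f_i(\mb w_k)$, and let $\widetilde{\mb u}_k=\mb u_k-\mb u_k^\circ$. Since $\mb z_{k,i}-\mb w_k=\boldsymbol\xi_{k,i}/y_{k,i}$, we have $\|\widetilde{\mb u}_k\|\le L\|\boldsymbol\xi_k\|/\gamma$. The sequence $\mb g_k'=\mb g_k-\widetilde{\mb u}_k$ satisfies
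\[
\mb g'_{k+1}=\overline W_k\mb g'_k+(\overline W_k-I)\widetilde{\mb u}_k+\Delta\mb u_k^\circ,\qquad\mb 1^\top\mb g_k'=n\mb G_k .
\]
Hence $\boldsymbol\chi_k=Q_k\mb g_k'+\widetilde{\mb u}_k$. Because $\widetilde{\mb u}_k$ is supported on the agents, $\|(\overline W_k-I)\widetilde{\mb u}_k\|\le2\theta\|\widetilde{\mb u}_k\|$. Applying \eqref{eq_mix} to $\boldsymbol\xi_k$ and to $Q_k\mb g_k'$ gives
\[
\|\boldsymbol\xi\|_N\lesssim\frac{\alpha H}\gamma\|\mb g\|_N+B,\qquad
\|\boldsymbol\chi\|_N\lesssim\frac{HL}\gamma\Big(\frac\theta\gamma\|\boldsymbol\xi\|_N+\|\Delta\mb w\|_N\Big)+B .
\]
Also $\|\Delta\mb w_k\|\le\alpha\|\mb g_k\|$, $\|\mb g_k\|\le n\|\mb G_k\|+\|\boldsymbol\chi_k\|$, and $\theta H\le1/\gamma$. Therefore
\[
\|\boldsymbol\chi\|_N\lesssim\alpha LH\gamma^{-4}\big(\|\mb G\|_N+\|\boldsymbol\chi\|_N\big)+B .
\]
For small $c_4$ this gives $\|\boldsymbol\chi\|_N\le\frac\gamma4\|\mb G\|_N+B$. Finally,
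\[
\Delta\mb w_k=-\eta_k\mb G_k-\tfrac\alpha n\mb 1^\top\Xi\boldsymbol\chi_k,\qquad
\eta_k=\tfrac\alpha n\mb 1^\top\Xi\mb y_k\in[\eta,\alpha].
\]
Lemma~\ref{lem_desc} gives $\mb w_k=\mb z^*+O(\rho^k)$ and bounds $\|\mb G\|_N$, hence also $\|\boldsymbol\xi\|_N$. This proves (a).

\textbf{Step-III: Divergence.}
For each $l\ge0$, deliver all messages sent at times $lH,\dots,lH+\tb$ in the update that produces time $(l+1)H$. Then $y_{lH+s,i}=C_{ii}^sy_{lH,i}\le nC_{ii}^s$ for $0\le s\le\tb$. So $\liminf_k(\prod_{l=1}^ky_{l,i})^{1/k}\le nC_{ii}^{\tb/2}$, and Lemma~\ref{lem_poly} proves (b). \qed

\section{Academic Examples}\label{sec_ex}
The following examples are consequences of the theorems and involve no numerical experiments.

\textbf{Three agents.} A directed ring has $r=1$, and the critical value of $\alpha L$ is of order $\tb^{-4}$ for every delay pattern. Adding one reverse link gives $r=2$. The order stays $\tb^{-4}$ for equal delays, but it becomes $\tb^{-5/2}$ for random delays. It is $\tb^{-16/7}$ when the non-tree links have delays $\tb$ and $\lceil\tb^{3/7}\rceil$ and the tree links have none. On the complete digraph, $r=4$, and the three orders are $\tb^{-4}$, $\tb^{-7/4}$, and $\tb^{-256/175}$.

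\textbf{Delay margin.} Fix the step-size and let $\kappa\ge2$. Every pattern with $\tb+1\le c(\alpha L)^{-1/4}$ is tolerated. Equal delays with $\tb+1\ge K(\alpha L)^{-1/4}$ cause failure on some regular instance. No pattern at all is tolerated once $\tb+1\ge K(\alpha L)^{-1/\beta}$.

\section{Conclusions and Future Works}\label{sec_con}
For fixed delays, the step-size range and the linear rate of DTAC-ADDOPT are determined by the number $\Lambda$. Equal delays are the worst case, and heterogeneous delays can be better by a power of $\tb$ whenever $r\ge2$. Rescaling the weights makes the dependence on $\tb$ linear, even for time-varying delays.

These results have three limitations. The constants depend on $C$, and we have not optimized their growth with $n$. The rates are asymptotic in $k$, and their prefactors depend on the delays. The lower bounds concern this algorithm only: for instance, running the accelerated method of \cite{apd} with a wait of $\tb+1$ steps per round gives a better dependence on $\kappa$. Sharp dependence on the network size, and sharp bounds on the transient, are directions for future work.

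\end{document}
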